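\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,mdframed}
\usepackage[round]{natbib}

\newmdtheoremenv{proposition}{Proposition}
\newmdtheoremenv{theorem}{Theorem}
\newmdtheoremenv{lemma}{Lemma}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\EE{\mathbb{E}}
\def\cU{\mathcal{U}}
\def\cE{\mathcal{E}}

\title{Sharp Duality Gaps for Sparsity-Constrained Optimal Transport\\
with Rectangular and General Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal transport (OT) with at most $k$ nonzeros per column is used to assign $m$ tokens to $n$ experts of limited capacity. The problem is nonconvex. Liu, Puigcerver and Blondel identified its dual with a $k$-support norm relaxation, and showed that the relaxation is exact when the optimal dual scores have no ties. However, ties occur on open sets of cost matrices, and their result then gives no upper bound on the gap. We bound the gap for every cost matrix and every regularization strength, keeping the marginals and the sparsity constraints exact. For uniform marginals with $n$ dividing $m$, the worst ratio of primal to dual value is $1+\Theta(1/\kappa^2)$, with no logarithmic factor, where $\kappa=kn/m\ge3$ is the number of available nonzeros per token. The upper bound extends to all marginals lying on a sufficiently coarse lattice, and the coarseness threshold is optimal. For arbitrary marginals, no multiplicative bound exists. There we prove a bound with an additive term of order $1/k$ times the range of the costs, and show that this order is optimal. The main tool is a spanning forest on which every bounded flow can be rerouted through the graph at small energy and within the edge capacities.
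\end{abstract}

\section{Introduction}

Many uses of optimal transport (OT) in machine learning call for a sparse plan. In a mixture of experts, the rows of the plan are tokens, the columns are experts, and each nonzero entry costs one evaluation of an expert. Quadratic regularization produces plans with many zeros \citep{blondel2018}, but an expert with a fixed buffer needs a hard limit on its number of tokens.

\citet{liu2023} therefore added the constraint that each column have at most $k$ nonzeros. Write $P_\Omega$ for the value of this nonconvex problem. Their main result (Proposition~3 of their paper) states that its dual and semi-dual have a common value $P_\Psi\le P_\Omega$, which is that of OT regularized by the squared $k$-support norm. It also states that $P_\Psi=P_\Omega$ if the optimal dual scores contain no ties. When there are ties, the recovered plan can violate either the marginals or the sparsity constraints, and the result does not limit the size of $P_\Omega-P_\Psi$. Perturbing the costs does not help, because the optimization itself creates the ties (\S\ref{sec:lower}).

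In this paper, we replace the no-ties hypothesis by \textbf{sharp bounds that hold for all costs}. For instance, for uniform marginals with $n$ dividing $m$, every feasible problem satisfies
\[
P_\Psi\;\le\;P_\Omega\;\le\;\Big(1+K\Big(\frac{m}{kn}\Big)^{2}\Big)P_\Psi
\]
with an absolute constant $K$. The order is optimal for every aspect ratio $m/n$. The quality of the relaxation is thus governed by the number of nonzeros available per \textbf{row}, although the constraint is placed on the columns. We proceed in four steps.

\begin{itemize}
\item After discussing earlier work in \S\ref{sec:related}, we recall the relaxation in \S\ref{sec:relax} and bound the gap by a squared distance.
\item In \S\ref{sec:rounding}, we develop two rounding tools that preserve both marginals and nonnegativity.
\item In \S\ref{sec:main}, we derive our main theorem, which covers lattice marginals and arbitrary marginals.
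\item In \S\ref{sec:lower}, we give instances showing that the rates and the lattice threshold are optimal.
\end{itemize}

\paragraph{Notation.}
A \emph{line} of a matrix is a row or a column, and $x_j$ is the $j$-th column of $X$. We write $\|X\|$ for the Frobenius norm, $\|X\|_1$ for the sum of absolute values and $\|X\|_0$ for the number of nonzeros. We view $\supp X$ as a bipartite graph whose vertices are the lines. We set $\osc(C)=\max_{i,j}c_{ij}-\min_{i,j}c_{ij}$. The relation $A\lesssim B$ means that $A$ is at most an absolute constant times $B$.

\section{Related work}\label{sec:related}

\paragraph{OT with cardinality constraints.}
The closest work is \citet{liu2023}, whose relaxation uses the $k$-support norm of \citet{argyriou2012}. \citet{manupriya2024} later obtained greedy approximation guarantees for column-sparse \emph{unbalanced} OT. In their setting the marginals are penalized rather than imposed, and the guarantee concerns the improvement over the zero plan. We know of no published upper bound on the gap of the balanced problem in the presence of ties.

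\paragraph{Duality gaps and rounding.}
The Shapley--Folkman theorem bounds the gap of separable problems in terms of the number of coupling constraints \citep{aubin1976,udell2016}. \citet{askari2021} apply it to sparse programs, with bounds that involve a change of the target cardinality. Such arguments leave exceptional columns, or extra nonzeros, and so do not produce a feasible plan here. We use three familiar rounding ideas: forest structure of fractional entries \citep{lenstra1990}, dimension counting \citep{beck1981}, and unbiased rounding on bipartite graphs \citep{gandhi2006}. On lattice marginals, the last of these alone gives a bound that does not improve the ratio as $\kappa$ grows. We use it when $\kappa$ is small.

\paragraph{Thin trees and effective resistances.}
Building on \citet{marcus2015}, \citet{harvey2014} and \citet{anari2014} showed that graphs with small effective resistances have spectrally thin spanning trees. We derive a weighted variant from the main theorem of the latter paper. To control the weights, we extend to irregular weighted graphs an argument of \citet[Lemma~3.1]{nachmias2020}, who compare Foster's identity with a local lower bound on resistances. Our count of deleted edges uses a determinant potential, as in online row sampling \citep{cohen2016}.

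\section{Optimal transport with the squared $k$-support norm}\label{sec:relax}

\paragraph{Primal and relaxed formulations.}
Fix probability vectors $a\in\RR^m$ and $b\in\RR^n$ with positive entries, a cost matrix $C\in\RR_+^{m\times n}$, a strength $\gamma>0$ and an integer $1\le k\le m$. A \emph{plan} is an element of $\cU(a,b)$, the set of nonnegative matrices with row sums $a$ and column sums $b$. It is \emph{$k$-sparse} if each column has at most $k$ nonzeros. Define
\[
F(X)=\langle C,X\rangle+\frac\gamma2\|X\|^2,\qquad
P_\Omega=\min\{F(X): X \text{ is a $k$-sparse plan}\},
\]
with $P_\Omega=\infty$ if there is no such plan. By \citet[Proposition~3]{liu2023}, the dual and semi-dual values both equal
\[
P_\Psi=\min_{T\in\cU(a,b)}\langle C,T\rangle+\gamma\sum_{j=1}^n\Psi(t_j),
\qquad
\Psi(t)=\frac12\min_{\substack{\lambda\in[0,1]^m\\ \sum_i\lambda_i\le k}}\ \sum_{i=1}^m\frac{t_i^2}{\lambda_i},
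\]
where $0/0=0$. In particular, $P_\Psi\le P_\Omega$.

\paragraph{Parameters.}
Our bounds involve
\[
u=\frac{b_{\max}}k,\qquad \mu=\min\{a_{\min},b_{\min}\},\qquad
\kappa=\frac\mu u,\qquad \rho=n\,b_{\max}.
\]
Here $u$ is the mass per allowed entry in the largest column, $\kappa$ is the number of such units in the smallest line, and $\rho\ge1$ measures the imbalance of $b$. For uniform marginals with $m\ge n$, we have $\kappa=kn/m$ and $\rho=1$.

\paragraph{Light entries.}
Let $T$ solve the relaxation. If $\|t_j\|_0\le k$, put $\theta_j=0$. Otherwise, let $\theta_j$ be the unique positive solution of
\begin{equation}\label{eq:theta}
\sum_{i=1}^m\min\{1,t_{ij}/\theta_j\}=k .
\end{equation}
In both cases $\theta_j\le u$. We call an entry \emph{light} if $0<t_{ij}<\theta_j$. From now on, $T$ is a solution with the fewest light entries. We write $T=W+Y$, where $Y$ holds the light entries and $W$ the others, and we set
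\[
\cE=2\sum_{j=1}^n\Psi(t_j),\qquad N=\frac{\cE+u}{\mu^2}.
\]
The Cauchy--Schwarz inequality gives $\cE\ge\|b\|^2/k\ge u/\rho$ and $\cE\ge\|T\|^2\ge 1/(mn)$. Since $m,n\le1/\mu$ and $P_\Psi\ge\gamma\cE/2$, it follows that
\begin{equation}\label{eq:scales}
N\ge\max\Big\{1,\frac m\kappa,\frac n\kappa\Big\},\qquad
\gamma u\le2\rho P_\Psi,\qquad
\gamma u^2N=\frac{\gamma(\cE+u)}{\kappa^2}\le\frac{4\rho}{\kappa^2}P_\Psi .
\end{equation}

\paragraph{Eliminating the cost matrix.}
For plans supported in $\supp T$, the excess over $P_\Psi$ can be bounded without reference to $C$. We prove this in Appendix~\ref{app:distance}.

\begin{proposition}[Gap and distance]\label{prop:distance}
The graph $\supp Y$ is a forest. Let $Y'$ be supported in $\supp Y$, have the same column sums as $Y$, and satisfy $0\le y'_{ij}\le\theta_j$. Then $\|W+Y'\|^2\le\cE$, and every plan $X$ supported in $\supp T$ satisfies
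\[
F(X)-P_\Psi\le\frac\gamma2\Big(\|X-W-Y'\|^2+\sum_{i,j}y'_{ij}(\theta_j-y'_{ij})\Big).
\]
\end{proposition}

In view of \eqref{eq:scales}, we aim at a squared distance of order $u^2N$. This allows only $O(N)$ entries to move by an amount of order $u$, whereas there may be about $\kappa N$ light entries.

\section{Rounding with fixed marginals}\label{sec:rounding}

\paragraph{Rounding most entries.}
Our first tool rounds all but a few entries of one part of a plan. The resulting errors in the row sums are spread thinly over the other part. The statement applies to any decomposition of a plan, and we will use it twice. It is proved in Appendix~\ref{app:partial}.

\begin{proposition}[Partial rounding]\label{prop:partial}
Let $W,Y\ge0$ be any matrices with $W+Y\in\cU(a,b)$. Let $0<\eta_j\le\eta\le\mu/32$, and assume $\|y_j\|_1\in\eta_j\ZZ$ for all $j$. Let $h$ be the number of lines in which $Y$ carries more than half of the mass. Then there are $W',Y'\ge0$ with $W'+Y'\in\cU(a,b)$ such that:
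\begin{itemize}
\item[(a)] $\supp W'\subseteq\supp W$ and $\|W'-W\|^2\lesssim\eta^2\|W\|^2/\mu^2$;
\item[(b)] $Y'$ has the same column sums as $Y$, and $\eta_j\lfloor y_{ij}/\eta_j\rfloor\le y'_{ij}\le\eta_j\lceil y_{ij}/\eta_j\rceil$;
\item[(c)] the number of entries with $y'_{ij}\notin\eta_j\ZZ$ is $\lesssim h+\min\{n,\|W\|^2/\mu^2\}$.
\end{itemize}
\end{proposition}

\paragraph{Rounding the remaining entries.}
The errors made in rounding the last entries may have to travel far. A spanning forest can carry them, with at most one unit of flow per edge. But the forest has too many edges for our budget, and its entries may be too small to be decreased by a unit. We therefore treat the flow on the forest as virtual, and reroute it through the graph.

Let $G$ be a finite simple graph with conductances $\omega_e\in(0,1]$ and weighted degrees $d_i=\sum_{e\ni i}\omega_e$. Orient its edges arbitrarily, let $\chi_e$ be the signed incidence vector of $e$, and put
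\[
\nu(G)=\sum_i\frac1{1+d_i}.
\]
By a \emph{spanning forest} we mean a spanning tree in each component. The next result is proved in Appendix~\ref{app:forest}.

\begin{proposition}[Reroutable forests]\label{prop:forest}
There are a subgraph $H$ of $G$, on the same vertices, and a spanning forest $\tau$ of $H$ such that:
\begin{itemize}
\item[(a)] $\sum_{e\in G\setminus H}\omega_e\lesssim\nu(G)$;
\item[(b)] for every $z\in[-1,1]^\tau$ there is a flow $\xi$ on the edges of $H$ with
\[
\sum_{e\in H}\xi_e\chi_e=\sum_{e\in\tau}z_e\chi_e,\qquad
|\xi_e|\le\omega_e,\qquad \sum_{e\in H}\xi_e^2\lesssim\nu(G).
\]
\end{itemize}
\end{proposition}

For an unweighted $d$-regular graph on $p$ vertices, both bounds are $O(p/d)$. No expansion is assumed, and neither bound has a logarithmic factor.

\section{The duality gap of sparsity-constrained OT}\label{sec:main}

\paragraph{An almost sparse plan.}
Partial rounding of the light entries gives the common starting point of our two bounds (see Appendix~\ref{app:almost}).

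\begin{proposition}[Almost sparse plans]\label{prop:almost}
If $\kappa\ge32$, there is a plan $X_1=V+Q$, where $V,Q\ge0$ have disjoint supports contained in $\supp T$, such that:
\begin{itemize}
\item[(a)] $\|Q\|_0\lesssim\min\{n,N\}$, and all entries of $Q$ are at most $u$;
\item[(b)] $\|v_j\|_0+\|q_j\|_1/u\le k$ for all $j$;
\item[(c)] $\|X_1\|^2\lesssim\cE$, and every plan $X$ supported in $\supp T$ satisfies
\[
F(X)-P_\Psi\lesssim\gamma\big(\|X-X_1\|^2+u^2N\big).
\]
\end{itemize}
\end{proposition}

\paragraph{Main result.}
It remains to remove the surplus entries, which all belong to $Q$. When the marginals lie on a lattice, Proposition~\ref{prop:forest} lets us do so inside $\supp T$. Otherwise, we move a mass $O(\rho/k)$ outside that support. The proof is in Appendices~\ref{app:lattice} and~\ref{app:general}.

\begin{theorem}[Duality gap]\label{thm:main}
There is an absolute constant $K$ such that the following holds for all $C\in\RR_+^{m\times n}$ and $\gamma>0$.
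\begin{itemize}
\item[(i)] If all entries of $a$ and $b$ are integer multiples of some $g\ge b_{\max}/k$, then
\[
P_\Psi\le P_\Omega\le\Big(1+\frac{K\rho}{\kappa^2}\Big)P_\Psi .
\]
\item[(ii)] For arbitrary $a$ and $b$ with $\kappa\ge K$,
\[
P_\Psi\le P_\Omega\le\Big(1+\frac{K\rho}{\kappa^2}+K\rho\,a_{\max}\min\{k,n\}\Big)P_\Psi+\frac{K\rho}{k}\osc(C).
\]
\end{itemize}
\end{theorem}

In case (i), we prove more: some $k$-sparse plan supported in $\supp T$ has value at most $P_\Psi+O(\gamma(\cE+u)/\kappa^2)$. The error is therefore small relative to the regularization term alone, however large the transport cost is.

\paragraph{Uniform marginals.}
Suppose that $a$ and $b$ are uniform and $m\ge n$. The hypothesis of (i) reads $k\ge m/\gcd(m,n)$. When $n$ divides $m$, this is exactly the condition for a $k$-sparse plan to exist. In (ii), the term $a_{\max}\min\{k,n\}$ is at most $\sqrt{\kappa/m}$. It is a finite-size correction, absorbed by $1/\kappa^2$ once $m\ge\kappa^5$. Table~\ref{tab:summary} collects these cases.

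\begin{table}[ht]
\centering
\begin{tabular}{lll}\toprule
 & Hypothesis & $P_\Omega-P_\Psi$\\\midrule
\citet{liu2023} & no ties & $0$\\
Theorem~\ref{thm:main}(i) & $k\ge m/\gcd(m,n)$ & $O(P_\Psi/\kappa^2)$\\
Theorem~\ref{thm:main}(ii) & $\kappa\ge K$, $m\ge\kappa^5$ & $O(P_\Psi/\kappa^2+\osc(C)/k)$\\\bottomrule
\end{tabular}
\caption{Bounds for uniform marginals with $m\ge n$, where $\kappa=kn/m$. The last two hold for all costs.}
\label{tab:summary}
\end{table}

\section{Worst-case instances}\label{sec:lower}

Both results of this section are proved in Appendix~\ref{app:lower}.

\subsection{The multiplicative term}

\begin{proposition}[Optimality of $1/\kappa^2$]\label{prop:lower}
Let $q\ge1$ and $k\ge3q$ be integers, and let $n\ge k/q+3$ be even. Take uniform marginals with $m=qn$, so that $\kappa=k/q$. For every $\gamma>0$, there is a cost matrix with
\[
P_\Omega\ge\Big(1+\frac1{72\kappa^2}\Big)P_\Psi .
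\]
\end{proposition}

Together with Theorem~\ref{thm:main}(i), this gives $\sup_C P_\Omega/P_\Psi=1+\Theta(1/\kappa^2)$, uniformly over all these sizes. In particular, the gap need not vanish as $k\to\infty$. Since $P_\Omega$ and $P_\Psi$ are continuous in $C$, the gap remains positive near these instances. The no-ties hypothesis therefore fails on an open set of costs.

\subsection{The lattice threshold and the additive term}

\begin{proposition}[Marginals off the lattice]\label{prop:spider}
Take uniform marginals with $m>k$ and $n=m+1$, so that $\kappa=k$ and $\rho=1$. There is $C\in\{0,1\}^{m\times n}$ such that, for every $\gamma>0$,
\[
P_\Psi\le\frac\gamma{2n}\qquad\text{and}\qquad P_\Omega\ge\frac{m-k}{mn}.
\]
\end{proposition}

For $m=k+1$, the marginals are multiples of $b_{\max}/(k+1)$, and $P_\Omega/P_\Psi\to\infty$ as $\gamma\to0$. Hence the threshold $b_{\max}/k$ in (i) cannot be lowered to $b_{\max}/(k+1)$. For $m=2k$ and $\gamma\to0$, we have $P_\Psi\to0$ and $P_\Omega\ge1/(4k+2)$. Hence the term $\osc(C)/k$ in (ii) has the optimal order.

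\section{Conclusion}

We bounded the duality gap of sparsity-constrained OT without any assumption on ties. For lattice marginals and balanced columns, the relative gap is $O(1/\kappa^2)$, and this rate is attained. For other marginals, an additive term of order $\osc(C)/k$ is unavoidable. We do not know whether the dependence on $\rho$ or the finite-size term in (ii) is necessary, and our constants are large. Part (i) is an existence result, because it relies on a Kadison--Singer theorem. Recent algorithms for spectrally thin trees \citep{kathuria2026} may lead to an efficient version.

\begin{thebibliography}{99}\small
\bibitem[Anari and Oveis Gharan(2014)]{anari2014} N.~Anari and S.~Oveis Gharan. The Kadison--Singer problem for strongly Rayleigh measures and applications to asymmetric TSP. arXiv:1412.1143, 2014.
\bibitem[Argyriou et~al.(2012)]{argyriou2012} A.~Argyriou, R.~Foygel and N.~Srebro. Sparse prediction with the $k$-support norm. \emph{NeurIPS}, 2012.
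\bibitem[Askari et~al.(2021)]{askari2021} A.~Askari, A.~d'Aspremont and L.~El Ghaoui. Approximation bounds for sparse programs. arXiv:2102.06742, 2021.
\bibitem[Aubin and Ekeland(1976)]{aubin1976} J.-P.~Aubin and I.~Ekeland. Estimates of the duality gap in nonconvex optimization. \emph{Math. Oper. Res.}, 1976.
\bibitem[Beck and Fiala(1981)]{beck1981} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Appl. Math.}, 1981.
\bibitem[Blondel et~al.(2018)]{blondel2018} M.~Blondel, V.~Seguy and A.~Rolet. Smooth and sparse optimal transport. \emph{AISTATS}, 2018.
\bibitem[Borcea et~al.(2009)]{borcea2009} J.~Borcea, P.~Br\"and\'en and T.~Liggett. Negative dependence and the geometry of polynomials. \emph{J. Amer. Math. Soc.}, 2009.
\bibitem[Cohen et~al.(2016)]{cohen2016} M.~B.~Cohen, C.~Musco and J.~Pachocki. Online row sampling. \emph{APPROX/RANDOM}, 2016.
\bibitem[Gandhi et~al.(2006)]{gandhi2006} R.~Gandhi, S.~Khuller, S.~Parthasarathy and A.~Srinivasan. Dependent rounding and its applications to approximation algorithms. \emph{J. ACM}, 2006.
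\bibitem[Harvey and Olver(2014)]{harvey2014} N.~Harvey and N.~Olver. Pipage rounding, pessimistic estimators and matrix concentration. \emph{SODA}, 2014.
\bibitem[Kathuria(2026)]{kathuria2026} T.~Kathuria. A walk from free probability to matrix discrepancy III: Higher rank Kadison--Singer and spectrally thin trees. arXiv:2609.21279, 2026.
\bibitem[Lenstra et~al.(1990)]{lenstra1990} J.~K.~Lenstra, D.~Shmoys and \'E.~Tardos. Approximation algorithms for scheduling unrelated parallel machines. \emph{Math. Program.}, 1990.
\bibitem[Liu et~al.(2023)]{liu2023} T.~Liu, J.~Puigcerver and M.~Blondel. Sparsity-constrained optimal transport. \emph{ICLR}, 2023. arXiv:2209.15466.
\bibitem[Lyons and Peres(2016)]{lyons2016} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.
\bibitem[Manupriya et~al.(2024)]{manupriya2024} P.~Manupriya, P.~Jawanpuria, K.~S.~Gurumoorthy, S.~Jagarlapudi and B.~Mishra. Submodular framework for structured-sparse optimal transport. \emph{ICML}, 2024.
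\bibitem[Marcus et~al.(2015)]{marcus2015} A.~Marcus, D.~Spielman and N.~Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.}, 2015.
\bibitem[Nachmias and Peres(2020)]{nachmias2020} A.~Nachmias and Y.~Peres. The local limit of uniform spanning trees. arXiv:2011.08833, 2020.
\bibitem[Schrijver(2003)]{schrijver2003} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem[Udell and Boyd(2016)]{udell2016} M.~Udell and S.~Boyd. Bounding duality gap for separable problems with linear constraints. \emph{Comput. Optim. Appl.}, 2016.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Gap and distance (Proposition~\ref{prop:distance})}\label{app:distance}

On $\supp T$, put $s_{ij}=\max\{t_{ij},\theta_j\}$ and $\lambda_{ij}=t_{ij}/s_{ij}$. Set both to zero elsewhere. The number $\lambda_{ij}$ minimizes $t_{ij}^2/\lambda+\theta_j^2\lambda$ over $[0,1]$. Moreover, $\sum_i\lambda_{ij}\le k$, with equality if $\theta_j>0$. Hence $\lambda_j$ attains the minimum defining $\Psi(t_j)$, and $\cE=\langle S,T\rangle$.

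On plans supported in $\supp T$, the smooth function $\langle C,X\rangle+\frac\gamma2\sum_{\supp T}x_{ij}^2/\lambda_{ij}$ majorizes the relaxed objective, with equality at $T$. So $T$ minimizes it. Since $T$ is positive on its support,
\begin{equation}\label{eq:foc}
\langle C+\gamma S,Z\rangle=0\quad\text{whenever $\supp Z\subseteq\supp T$ and $Z$ has zero line sums.}
\end{equation}

Suppose that the light entries contain a cycle, and let $Z$ alternate between $1$ and $-1$ along it. Then $\langle S,Z\rangle=0$, so $\langle C,Z\rangle=0$. Move $T$ along $Z$ until an entry of the cycle reaches $0$ or its threshold $\theta_j$. Equation~\eqref{eq:theta} is preserved, as is the relaxed objective. We obtain a solution with fewer light entries, a contradiction.

Let $T'=W+Y'$. Then $0\le T'\le S$ and $\langle S,T'\rangle=\cE$, so $\|T'\|^2\le\cE$. Using \eqref{eq:foc} with $Z=X-T$,
\begin{align*}
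\frac2\gamma\big(F(X)-P_\Psi\big)&=\|X\|^2-2\langle S,X\rangle+\langle S,T'\rangle\\
&=\|X-T'\|^2+\langle S-T',T'\rangle-2\langle S-T',X\rangle .
\end{align*}
Finally, $\langle S-T',X\rangle\ge0$ and $\langle S-T',T'\rangle=\sum_{i,j}y'_{ij}(\theta_j-y'_{ij})$. \qed

\subsection{Partial rounding (Proposition~\ref{prop:partial})}\label{app:partial}

Call the $h$ lines of the statement \emph{overloaded}, and let $y^-_{ij}\le y^+_{ij}$ be the two bounds in (b). We modify $(W',Y')$ in steps, starting from $(W,Y)$. An entry is \emph{fractional} if $y^-_{ij}<y'_{ij}<y^+_{ij}$. A row is \emph{free} if it is not overloaded and currently has at most four fractional entries.

\paragraph{Invariants.}
Each step changes only positive entries of $W'$ and fractional entries of $Y'$. It preserves $W'\ge0$, the bounds in (b), the column sums of both matrices, and the row sums of $W'+Y'$. It changes a row sum of $Y'$ only if that row is free.

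Once a row is free, it stays free, and only four of its entries in $Y'$ can still move. Its sum in $Y'$ therefore changes by at most $4\eta$ in total. It follows that $W'$ always has mass at least $\mu/2-4\eta\ge\mu/4$ in every line that is not overloaded. If such a line $w$ of $W'$ has $d$ nonzeros, then Cauchy--Schwarz gives
\begin{equation}\label{eq:degree}
1/d\le16\|w\|^2/\mu^2 .
\end{equation}
Let $d_i$ and $d'_j$ be the current numbers of nonzeros in row $i$ and column $j$ of $W'$. We use the potential
\[
\Phi=\|W'-W\|^2-\sum_{i\text{ free}}\frac8{d_i}\Big(\eta^2-\sum_j(y'_{ij}-y^-_{ij})(y^+_{ij}-y'_{ij})\Big).
\]
Each large bracket lies in $[0,\eta^2]$. In particular, $\Phi\le0$ initially.

\paragraph{Choice of a direction.}
On the nonzero lines of $W'$, define $A_{ij}=(d_id'_j)^{-1/2}$ if $w'_{ij}>0$ and $A_{ij}=0$ otherwise, and let $D=\operatorname{diag}(d_i)$. Let $r$ be the number of eigenvalues of $AA^\top$ exceeding $1/2$. Then $r\le n$, and by \eqref{eq:degree},
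\begin{equation}\label{eq:rank}
r\le2\|A\|^2\le\sum_{\supp W'}\Big(\frac1{d_i^2}+\frac1{d_j'^2}\Big)
=\sum_{d_i>0}\frac1{d_i}+\sum_{d'_j>0}\frac1{d'_j}\le h+\frac{32\|W'\|^2}{\mu^2}.
\end{equation}
Let $f$ be the number of fractional entries. We stop if $3f/10\le h+r$. Otherwise, we seek $\dot Y\ne0$ supported on the fractional entries, with vector of row sums $\zeta$, such that:
\begin{itemize}
\item the column sums of $\dot Y$ vanish;
\item $\zeta_i=0$ unless row $i$ is free;
\item $D^{-1/2}\zeta$ is orthogonal to the $r$ leading eigenvectors of $AA^\top$.
\end{itemize}
A column with a fractional entry has at least two, so the first condition imposes at most $f/2$ equations. The second imposes at most $f/5+h$, and the third imposes $r$. The total is less than $f$, so $\dot Y$ exists.

Solve $(I-AA^\top)p=D^{-1/2}\zeta$ in the span of the remaining eigenvectors, and put $\phi=D^{-1/2}p$. Let $\bar\phi_j$ be the mean of $\phi_i$ over the support of $w'_j$. Define $\dot w_{ij}=\bar\phi_j-\phi_i$ on $\supp W'$, and $\dot w_{ij}=0$ elsewhere. The column sums of $\dot W$ vanish, and its row sums are $-D^{1/2}(I-AA^\top)p=-\zeta$. Consequently,
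\begin{equation}\label{eq:concave}
\|\dot W\|^2=\langle\phi,\zeta\rangle=\langle p,D^{-1/2}\zeta\rangle
\le2\sum_{i\text{ free}}\frac{\zeta_i^2}{d_i}\le\sum_{i\text{ free}}\frac8{d_i}\sum_j\dot y_{ij}^2 .
\end{equation}

\paragraph{The step.}
The values of $t$ for which $W'+t\dot W\ge0$ and $Y^-\le Y'+t\dot Y\le Y^+$ form a bounded interval with $0$ in its interior. With the free rows and the degrees held fixed, $\Phi$ is concave in $t$ by \eqref{eq:concave}. We move to an endpoint at which it has not increased. We then update the free rows and the degrees. This can only add free rows and lower degrees, so it does not increase $\Phi$ either. At the endpoint, an entry of $W'$ has vanished or an entry of $Y'$ has ceased to be fractional. The process thus stops after at most $2mn$ steps.

At the end, $\Phi\le0$ and \eqref{eq:degree} give
\[
\|W'-W\|^2\le128\,\eta^2\|W'\|^2/\mu^2\le\|W'\|^2/8 .
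\]
Hence $\|W'\|\le2\|W\|$, which proves (a). The stopping rule, \eqref{eq:rank} and $r\le n$ prove (c). \qed

\subsection{Useful lemmas}

\begin{lemma}[Unbiased rounding]\label{lem:round}
Let $\delta>0$, and let $Z$ be a real matrix with line sums in $\delta\ZZ$, some of whose entries are marked. There is a random matrix $\hat Z$ with the same line sums and $\EE\hat Z=Z$, in which each entry, and the sum of the marked entries of each column, is rounded from its value $z$ to $\delta\lfloor z/\delta\rfloor$ or $\delta\lceil z/\delta\rceil$. The rounding of an entry $z\ge0$ has variance at most $\delta\min\{z,\delta\}$.
\end{lemma}

\begin{proof}
This is standard. The constrained sets of entries form a union of two laminar families, so the constraint matrix is totally unimodular \citep[Chapter~41]{schrijver2003}. Thus $Z/\delta$ is a convex combination of integer matrices obeying the same floor and ceiling bounds. The variance equals $\delta^2s(1-s)$, where $s$ is the fractional part of $z/\delta$.
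\end{proof}

We use the following facts about a network with Laplacian $L=\sum_e\omega_e\chi_e\chi_e^\top$ \citep[Chapters~2 and~4]{lyons2016}. The effective resistance $R$ between two vertices with incidence vector $\chi$ satisfies
\begin{equation}\label{eq:dirichlet}
R=\sup_\phi\big(2\langle\chi,\phi\rangle-\phi^\top L\phi\big),\qquad
1/R=\min\{\phi^\top L\phi:\langle\chi,\phi\rangle=1\}.
\end{equation}
For an edge $e$, it equals $R_e=\chi_e^\top L^+\chi_e$. The weight of a spanning forest is the product of its conductances. A forest drawn in proportion to its weight contains $e$ with probability $\omega_eR_e$. Hence $\sum_e\omega_eR_e$ is at most the number of vertices (Foster). The law of this forest is homogeneous and strongly Rayleigh \citep{borcea2009}. Adding an edge of conductance $1$ between vertices at finite resistance $R$ multiplies the total weight of spanning forests by $1+R$.

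The next statement is Theorem~1.2 of \citet{anari2014}.

\begin{lemma}[Kadison--Singer for strongly Rayleigh measures]\label{lem:aog}
Consider a homogeneous strongly Rayleigh distribution on the subsets of a finite set, in which each element has marginal probability at most $\epsilon_1$. Let the vectors $x_e$ satisfy $\sum_ex_ex_e^\top=I$ and $\|x_e\|^2\le\epsilon_2$. Then some set $\tau$ in the support satisfies
\[
\sum_{e\in\tau}x_ex_e^\top\preceq\big(4(\epsilon_1+\epsilon_2)+2(\epsilon_1+\epsilon_2)^2\big)I .
\]
\end{lemma}

It also applies when $\sum_ex_ex_e^\top\preceq I$: complete the family with short vectors attached to new elements of marginal zero.

\begin{lemma}[Weighted thin forests]\label{lem:thin}
Let $G$ be a simple graph with conductances in $(0,1]$. Then $G$ has at most $\nu(G)$ components, and it has a spanning forest $\tau$ with
\[
\sum_{e\in\tau}\frac{\chi_e\chi_e^\top}{R_e}\preceq42\,L,\qquad
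\sum_{e\in\tau}\min\{1,R_e\}\le420\,\nu(G).
\]
\end{lemma}

\begin{proof}
Write $\nu=\nu(G)$. A component with $p$ vertices has degrees at most $p-1$, so it contributes at least $1$ to $\nu$. This proves the first claim and shows that $\nu\ge1$. We may assume that $G$ has an edge.

For $e=ij$, put $\ell_e=(1+d_i)^{-1}+(1+d_j)^{-1}$. Take $\phi_i=(1+d_i)^{-1}$, $\phi_j=-(1+d_j)^{-1}$, and $\phi=0$ elsewhere. Since $\omega_e\le1$, we have $\phi^\top L\phi\le(1+d_i)\phi_i^2+(1+d_j)\phi_j^2=\ell_e$. Thus $R_e\ge\ell_e$ by \eqref{eq:dirichlet}. As $\sum_e\omega_e\ell_e=\sum_id_i/(1+d_i)$, Foster's bound yields
\[
\sum_e\omega_e(R_e-\ell_e)\le\nu .
\]
Also $\sum_e\omega_e\ell_e^2\le2\sum_id_i/(1+d_i)^2\le2\nu$. Separating the cases $R_e\le2\ell_e$ and $R_e>2\ell_e$, we obtain
\begin{equation}\label{eq:foster}
\sum_e\omega_eR_e\min\{1,R_e\}\le\sum_e\omega_e\big(4\ell_e^2+2(R_e-\ell_e)\big)\le10\nu .
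\end{equation}

Put $p_e=\omega_eR_e$, and define vectors with one extra coordinate by
\[
x_e=\Big(\frac{(L^+)^{1/2}\chi_e}{\sqrt{R_e}},\ \sqrt{\frac{\min\{1,R_e\}}{10\nu}}\Big).
\]
Then $\|x_e\|^2\le2$. Both diagonal blocks of $\sum_ep_ex_ex_e^\top$ are at most the identity, the second by \eqref{eq:foster}. This positive semidefinite matrix is therefore at most $2I$.

Let $\epsilon=\min_ep_e\in(0,1]$. Replace $e$ by $n_e=\lceil p_e/\epsilon\rceil\le2p_e/\epsilon$ parallel copies of conductance $\omega_e/n_e$. Each copy lies in the random spanning forest with probability $p_e/n_e\le\epsilon$. Attach to it the vector $\sqrt{\epsilon/4}\,x_e$. These vectors have squared norm at most $\epsilon/2$, and their outer products sum to at most $I$. Lemma~\ref{lem:aog} gives a spanning forest with
\[
\sum_{e\in\tau}x_ex_e^\top\preceq\frac4\epsilon\Big(6\epsilon+\frac92\epsilon^2\Big)I\preceq42\,I .
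\]
The two diagonal blocks of this inequality give the two bounds.
\end{proof}

\subsection{Reroutable forests (Proposition~\ref{prop:forest})}\label{app:forest}

Let $\epsilon=1/126$. Starting from $G$, repeatedly delete an edge whose effective resistance in the current graph exceeds $\epsilon$. Let $H$ be the final graph. Below, $R_e\le\epsilon$ denotes the resistance of an edge of $H$, computed in $H$. Let $\tau$ be the forest given by Lemma~\ref{lem:thin} for $H$. Put $M=\sum_{e\in G\setminus H}\omega_e$, $\nu=\nu(G)$ and $\nu'=\nu(H)$.

\paragraph{Step 1: $M\lesssim\nu'$.}
List the deleted edges as $e_1,e_2,\dots$ in reverse order of deletion, and let $G_t=H+e_1+\dots+e_t$. The resistance of $e_t$ in $G_t$ exceeds $\epsilon$. By \eqref{eq:dirichlet}, there is $\phi_t$ with $\langle\chi_{e_t},\phi_t\rangle=1$ and $\phi_t^\top L_{G_t}\phi_t\le1/\epsilon$.

We build a random network. Start from $\tau$, giving each edge $e$ the conductance $1/(42R_e)$. Its Laplacian is at most $L_H$ by Lemma~\ref{lem:thin}. For $t=1,2,\dots$, insert $e_t$ with conductance $1$, independently with probability $\omega_{e_t}$. Just before step $t$, the expected Laplacian is at most $L_{G_t}$. By Markov's inequality applied to the energy of $\phi_t$, the resistance between the ends of $e_t$ is then at least $\epsilon/2$ with probability at least $1/2$. This event is independent of the insertion of $e_t$.

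Let $Z$ be the number of inserted edges, and $Z'$ the number of those whose ends were at resistance at least $\epsilon/2$ (possibly infinite) just before insertion. We have shown that $\EE Z=M$ and $\EE Z'\ge M/2$.

At most $\nu'$ inserted edges join two components at the time of insertion. Together with $\tau$, they form a forest $\tau^+$. The reciprocals of its conductances sum to at most $\Lambda=(42\cdot420+1)\nu'$. Now perform these insertions first, and the others afterwards in their original order. This does not change the resistance seen by any of the other insertions, because the edges moved ahead of it form a forest on the components present at its original time. The other insertions therefore multiply the total weight of spanning forests by at least $(1+\epsilon/2)^{Z'-\nu'}$.

On the other hand, each spanning forest of the final network arises from $\tau^+$ by removing some number $s$ of edges and adding $s$ inserted edges. Its weight, divided by that of $\tau^+$, is the product of the reciprocal conductances of the removed edges. Hence
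\[
(1+\epsilon/2)^{Z'-\nu'}\le\sum_{s\ge0}\frac{\Lambda^s}{s!}\,\frac{Z^s}{s!}\le\exp\big(2\sqrt{\Lambda Z}\big).
\]
Taking logarithms and then expectations gives $M\lesssim\nu'+\sqrt{\nu'M}$. Thus $M\lesssim\nu'$.

\paragraph{Step 2: $\nu'\lesssim\nu$.}
Let $d_i$ and $d_i^H$ be the degrees in $G$ and $H$, and let $B$ be the set of vertices with $1+d_i^H<(1+d_i)/2$. Then $\nu'\le2\nu+|B|$, and
\[
\sum_{i\in B}(1+d_i)\le2\sum_i(d_i-d_i^H)=4M .
\]
Cauchy--Schwarz gives $|B|\le2\sqrt{M\nu}$. By Step~1, $\nu'\lesssim\nu+\sqrt{\nu\nu'}$, so $\nu'\lesssim\nu$. This proves (a).

\paragraph{Step 3: rerouting.}
Put $\psi(t)=\min\{t^2,|t|\}$. For a potential $\phi$, write $\nabla_e\phi=\langle\chi_e,\phi\rangle$, and consider the usual truncations $\phi^s=\min\{1,\max\{0,\phi-s\}\}$ for $s\in\RR$. With $t=|\nabla_e\phi|$, direct integration gives
\[
\int_\RR(\nabla_e\phi^s)^2\,ds=
\begin{cases}t^2-t^3/3&\text{if }t\le1,\\ t-1/3&\text{if }t\ge1.\end{cases}
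\]
This lies between $\frac23\psi(t)$ and $\psi(t)$. Applying the spectral bound of Lemma~\ref{lem:thin} to $\phi^s$ and integrating, we get
\[
\sum_{e\in\tau}\frac{\psi(\nabla_e\phi)}{126R_e}\le\frac12\sum_{e\in H}\omega_e\psi(\nabla_e\phi).
\]
For $0<w\le1$, we have $|t|\le\psi(t)/w+w$. Taking $w=126R_e\le1$ yields
\begin{equation}\label{eq:dualflow}
\sum_{e\in\tau}|\nabla_e\phi|-\frac12\sum_{e\in H}\omega_e\psi(\nabla_e\phi)\le126\sum_{e\in\tau}R_e\lesssim\nu'\lesssim\nu .
\end{equation}

Consider the minimum of $\frac12\sum_{e\in H}\xi_e^2/\omega_e$ subject to $|\xi_e|\le\omega_e$ and $\sum_{H}\xi_e\chi_e=\sum_\tau z_e\chi_e$, with value $\infty$ if these constraints are infeasible. The box is compact, so the minimax theorem shows that this minimum equals
\[
\sup_\phi\Big(\sum_{e\in\tau}z_e\nabla_e\phi-\sum_{e\in H}\omega_e\max_{|s|\le1}\big(s\nabla_e\phi-\tfrac12s^2\big)\Big).
\]
The inner maximum is at least $\frac12\psi(\nabla_e\phi)$, so the supremum is $\lesssim\nu$ by \eqref{eq:dualflow}. Since $\omega_e\le1$, this proves (b). \qed

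\subsection{Almost sparse plans (Proposition~\ref{prop:almost})}\label{app:almost}

Apply Proposition~\ref{prop:partial} to $T=W+Y$ with $\eta=u$. Take $\eta_j=\theta_j$ if $\theta_j>0$, and $\eta_j=u$ otherwise. This is allowed, since $\|y_j\|_1=\theta_j(k-\|w_j\|_0)$ by \eqref{eq:theta}.

As $\supp Y$ is a forest, $\|Y\|_1\le(m+n)u$. Hence $h\le4\|Y\|_1/\mu\le8N$ by \eqref{eq:scales}. Each overloaded row has at least two light entries, and a forest has at most $n$ such rows. So we also have $h\le2n$.

Let $X_1=W'+Y'$, let $Q$ hold the entries of $Y'$ with $0<y'_{ij}<\theta_j$, and let $V=X_1-Q$. Since $\|W\|^2\le\cE$, we obtain (a) and $\|W'-W\|^2\lesssim\cE/\kappa^2\le u^2N$. If $\theta_j>0$, then
\[
\|v_j\|_0+\|q_j\|_1/\theta_j=\|w'_j\|_0+\|y'_j\|_1/\theta_j\le k,
\]
which gives (b) because $\theta_j\le u$. If $\theta_j=0$, then $q_j=0$ and $\|v_j\|_0\le\|t_j\|_0\le k$. Finally, (c) follows from Proposition~\ref{prop:distance}, the triangle inequality, and $\sum_{i,j}y'_{ij}(\theta_j-y'_{ij})\le u^2\|Q\|_0$. \qed

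\subsection{Lattice marginals (Theorem~\ref{thm:main}(i))}\label{app:lattice}

By \eqref{eq:scales}, it suffices to find a random $k$-sparse plan $X$ with $\EE F(X)-P_\Psi\lesssim\gamma u^2N$. Put $\delta=g/\lfloor g/u\rfloor\in[u,2u)$. All entries of $a$ and $b$ lie in $\delta\ZZ$.

\paragraph{The case $\kappa<32$.}
Let $X$ be the rounding of $T$ given by Lemma~\ref{lem:round}. Column $j$ has at most $b_j/\delta\le k$ nonzeros, and $\EE F(X)\le F(T)+\gamma\delta/2\le P_\Psi+\gamma u$. This is enough, because $u\le\kappa^2u^2N$.

\paragraph{The case $\kappa\ge32$.}
Take $X_1=V+Q$ from Proposition~\ref{prop:almost}. Let $G$ be the graph $\supp V$ on all $m+n$ lines, oriented from rows to columns, with conductances $\omega_e=\min\{1,v_e/\delta\}$. If $V$ has mass at least $\mu/2$ in a line of weighted degree $d$, then Cauchy--Schwarz over that line gives
\[
\frac{\mu^2}4\le d\sum_e\frac{v_e^2}{\omega_e}\le d\sum_e(v_e^2+\delta v_e).
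\]
There are at most $4\|Q\|_1/\mu$ other lines. Therefore
\[
\nu(G)\le\frac{8(\|V\|^2+\delta)}{\mu^2}+\frac{4\|Q\|_1}\mu\lesssim N .
\]
Take $H$ and $\tau$ from Proposition~\ref{prop:forest}. Write $V=V_H+V_0$, where $V_H$ holds the entries on the edges of $H$.

Fix a component of $H$. For any matrix, consider the total of its row sums minus the total of its column sums, both taken over the lines of this component. This quantity lies in $\delta\ZZ$ for $X_1$, and it vanishes for every matrix supported on $H$. So it lies in $\delta\ZZ$ for $Q+V_0$. It follows that there is a real matrix $Z$ supported on $\tau$ such that all line sums of $Q+V_0+Z$ lie in $\delta\ZZ$. Indeed, root each tree and choose the entries of $Z$ from the leaves upward, so as to correct every line other than the root. The root is then correct automatically.

Apply Lemma~\ref{lem:round} to $Q+V_0+Z$, marking the entries of $Q$. The three supports are disjoint, so the result splits as $\hat Q+\hat V_0+\hat Z$ with $\hat Q,\hat V_0\ge0$. Let $\xi$ be the flow that Proposition~\ref{prop:forest}(b) provides for $z=(\hat Z-Z)/\delta$, viewed as a matrix. Define
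\[
X=\hat Q+\hat V_0+V_H+\delta\xi .
\]
Since $\delta\xi$ has the line sums of $\hat Z-Z$, the matrix $X$ has those of $X_1$. It is nonnegative because $\delta|\xi_e|\le\delta\omega_e\le v_e$, and it is supported in $\supp T$. By Proposition~\ref{prop:almost}(b),
\[
\|x_j\|_0\le\|v_j\|_0+\lceil\|q_j\|_1/\delta\rceil\le k .
\]
Finally,
\[
\EE\|X-X_1\|^2\le\delta\|Q\|_1+\delta^2\sum_{e\in G\setminus H}\omega_e+\delta^2\,\EE\|\xi\|^2\lesssim u^2N,
\]
and Proposition~\ref{prop:almost}(c) completes the proof. \qed

\subsection{Arbitrary marginals (Theorem~\ref{thm:main}(ii))}\label{app:general}

We detach a small part of $X_1$ that contains $Q$, gather it into few pieces, and redistribute the pieces among the columns. Let $\ell\ge256$ be a constant to be fixed below, and assume $\kappa\ge\ell$. Until $\ell$ is fixed, implied constants do not depend on it. Put $N_0=\min\{n,N\}\ge1$.

\paragraph{Step 1: freeing entries.}
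Take $X_1=V+Q$ from Proposition~\ref{prop:almost}. Choose a set $J$ of columns that contains all nonzero columns of $Q$ and satisfies $N_0\le|J|\lesssim N_0$. For $j\in J$, put
\[
\sigma_j=\min\{b_j,\|q_j\|_1+\ell u\}\ge\ell u .
\]
The total $\sigma=\sum_{j\in J}\sigma_j$ satisfies $\ell uN_0\le\sigma\lesssim\ell uN_0$. Form $\tilde y_j$ by adding to $q_j$ a mass $\sigma_j-\|q_j\|_1$ taken from $v_j$, exhausting its smallest entries first. Set $\tilde y_j=0$ for $j\notin J$, and let $\tilde W=X_1-\tilde Y$. Columns of $\tilde W$ outside $J$ have at most $k$ nonzeros. We claim that
\begin{equation}\label{eq:slots}
\|\tilde w_j\|_0\le k-\sigma_j/u+1\qquad(j\in J).
\end{equation}
This is clear if $v_j=0$. Otherwise, put $k'=k-\|q_j\|_1/u$, so that $\|v_j\|_0\le k'$ and $\|v_j\|_1\le k'u$. We removed the fraction $p=(\sigma_j-\|q_j\|_1)/\|v_j\|_1$ of the mass of $v_j$, starting from its smallest entries. At most $(1-p)k'+1$ nonzeros remain. Since $pk'\ge(\sigma_j-\|q_j\|_1)/u$, the claim follows.

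\paragraph{Step 2: gathering the mass.}
Apply Proposition~\ref{prop:partial} to $\tilde W+\tilde Y$ with $\eta=8u$. Take $\eta_j=\sigma_j/\lceil\sigma_j/(8u)\rceil\in[4u,8u]$ for $j\in J$, and $\eta_j=8u$ otherwise. Here $h\le4\sigma/\mu\le4\sigma/(\ell u)$ and $\|\tilde W\|^2\lesssim\cE$. The resulting $\tilde Y'$ thus has $\lesssim h+N_0\lesssim\sigma/(\ell u)$ fractional entries. We now fix $\ell$ so that their number is at most $\sigma/(16u)$.

The plan $X_2=\tilde W'+\tilde Y'$ is supported in $\supp T$. We have $\|\tilde W'-\tilde W\|^2\lesssim u^2N$ and $\|\tilde Y'-\tilde Y\|^2\le16u\sigma\lesssim u^2N$. Proposition~\ref{prop:almost}(c) gives
\begin{equation}\label{eq:X2}
F(X_2)-P_\Psi\lesssim\gamma u^2N .
\end{equation}

\paragraph{Step 3: redistribution.}
Cut each entry $\tilde y'_{ij}$ into full pieces of length $\eta_j$ and at most one shorter remainder, all labeled by the row $i$. There are at least $\sigma/(8u)$ pieces, so at least half of them are full. Attach each remainder to a different full piece. We obtain $B\ge\sigma/(16u)\ge16$ blocks, each made of one or two pieces and of length in $[4u,16u]$.

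Lay the blocks around a circle of length $\sigma$ in a uniformly random cyclic order, and apply an independent uniform rotation. Fix a partition of the circle into arcs of lengths $\sigma_j$, $j\in J$. Let $z_{ij}$ be the length of the part of arc $j$ labeled $i$, and let $z_{ij}=0$ for $j\notin J$. Then $Z$ has the same line sums as $\tilde Y'$.

Arc $j$ overlaps at most $n_j=\sigma_j/(4u)+2$ blocks, so $\|z_j\|_0\le2n_j\le\sigma_j/u-1$. By \eqref{eq:slots}, $X=\tilde W'+Z$ is a $k$-sparse plan. Since $\|X_2\|\ge\|\tilde W'\|$,
\begin{equation}\label{eq:X3}
F(X)-F(X_2)\le\sigma\osc(C)+\frac\gamma2\Delta,\qquad\text{where }\Delta=2\langle\tilde W',Z\rangle+\|Z\|^2 .
\end{equation}

\paragraph{Step 4: two bounds on $\Delta$.}
The entries of $X$ are at most $a_{\max}$, so $\Delta\le2a_{\max}\sigma\lesssim a_{\max}nu$.

For the second bound, let $r_i\le a_{\max}$ be the row sums of $Z$. Then $\EE z_{ij}=r_i\sigma_j/\sigma$, and hence $\EE\langle\tilde W',Z\rangle\le a_{\max}b_{\max}$. Now fix a point in a piece labeled $i$. Given the cyclic order, it falls in arc $j$ with probability $\sigma_j/\sigma$. When it does, $z_{ij}$ is at most the length labeled $i$ in the blocks within $n_j$ positions of its own block. This length depends only on the cyclic order, and its mean is at most
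\[
16u+\frac{2n_jr_i}{B-1}\lesssim u+\frac{r_i\sigma_j}\sigma .
\]
Integrating over the point and summing over $i$ and $j$, we obtain
\[
\EE\|Z\|^2\lesssim\sum_{i}\sum_{j\in J}\frac{r_i\sigma_j}\sigma\Big(u+\frac{r_i\sigma_j}\sigma\Big)\le u\sigma+a_{\max}b_{\max}.
\]
As $b_{\max}=ku$, the two bounds give $\EE\Delta\lesssim u^2N+u\,a_{\max}\min\{k,n\}$. Combining this with \eqref{eq:X2}, \eqref{eq:X3} and $\sigma\lesssim nu=\rho/k$, we get
\[
P_\Omega-P_\Psi\lesssim\gamma u^2N+\gamma u\,a_{\max}\min\{k,n\}+\frac\rho k\osc(C).
\]
The result follows from \eqref{eq:scales}. \qed

\subsection{Worst-case instances (Propositions~\ref{prop:lower} and~\ref{prop:spider})}\label{app:lower}

\paragraph{Proof of Proposition~\ref{prop:lower}.}
We work with $\gamma=1$, row sums $1$ and column sums $q$. Dividing plans by $m$ and multiplying costs by $\gamma/m$ restores the normalization and does not change the ratio.

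Choose $D\in\ZZ+\frac12$ with $\kappa\le D<\kappa+1$. Put $\theta=1/D$ and $p=1-(\kappa-1)\theta$. Then $\theta\le p<2\theta$, and $1-2p=(2\kappa-D-2)\theta>0$ because $\kappa\ge3$. Group the columns in pairs, and assign $q$ rows to each pair, using no row twice. Call an entry \emph{special} if its row is assigned to the pair containing its column. Each column has $q$ special entries, and $m/2$ rows have none. Let $s_{ij}=p$ on special entries and $s_{ij}=\theta$ elsewhere, and set $c_{ij}=p-s_{ij}\in[0,\theta]$.

Let $\bar T$ equal $p$ on the special entries, and spread the remaining mass of each row evenly over its other entries. By symmetry, the column sums equal $q$. The non-special entries are at most $1/(n-2)\le\theta$. So $\lambda_{ij}=\bar t_{ij}/s_{ij}$ lies in $[0,1]$, and its column sums equal $q+q(1-p)/\theta=k$. Therefore
\[
P_\Psi\le\bar P:=\langle C,\bar T\rangle+\tfrac12\langle S,\bar T\rangle\le2m\theta,
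\qquad\langle S,\bar T\rangle=n\big(qp^2+(k-q)\theta^2\big).
\]
For a $k$-sparse plan $X$, we have $\sum_{\supp X}s_{ij}^2\le\langle S,\bar T\rangle$. Hence
\[
F(X)-\bar P=\tfrac12\big(\|X\|^2-2\langle S,X\rangle+\langle S,\bar T\rangle\big)\ge\frac12\sum_{\supp X}(x_{ij}-s_{ij})^2 .
\]
Consider a row without special entries in which $X$ has $d$ nonzeros. Since $D$ is a half-integer, its contribution to the last sum is at least
\[
\frac{(1-d\theta)^2}d=\theta^2\frac{(D-d)^2}d\ge\frac{\theta^2}{4D+2}\ge\frac{\theta^3}5 .
\]
Thus $P_\Omega\ge\bar P+m\theta^3/20\ge(1+\theta^2/40)P_\Psi$. We conclude using $D\le4\kappa/3$. \qed

\paragraph{Proof of Proposition~\ref{prop:spider}.}
Let $c_{ii}=c_{in}=0$ for $i\le m$, and let all other costs equal $1$. The plan with entries $1/n$ at $(i,i)$ and $1/(mn)$ at $(i,n)$ has zero transport cost. The choice $\lambda=t/\|t\|_1$ shows that $\Psi(t)\le\frac12\|t\|_1^2$ for $t\ge0$. Hence $P_\Psi\le\gamma/(2n)$.

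In a $k$-sparse plan, at least $m-k$ rows send nothing to column $n$. Each such row $i$ sends at most $1/n$ to column $i$, so it pays at least $1/m-1/n=1/(mn)$. \qed

\end{document}
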